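# Short Windows, High Gain: A Worst-Case Power-Law Slowdown in Online Neural ODE Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural ODE can be trained online by descending a trajectory loss over a sliding window. If every window excites every parameter, the local convergence rate grows in proportion to the learning gain. We study the worst-case rate when excitation takes $m$ windows to accumulate. The setting is local convergence to an exact model with $p$ parameters, a constant scalar gain, no leakage, a bounded parameter Jacobian, and a window no longer than the inverse Lipschitz constant of the dynamics. For normalized gain $G$ and mean excitation level $\varphi$, the rate per window is at least a constant times

$$
\frac{\varphi}{G^{-1}+m^2\min\{G,\;G^{1/3},\;pG^{1/9}\}}.
$$

For $p\ge2$, $m\ge18$, and $\varphi$ below an absolute constant, noise-free examples attain this bound up to a constant and the factor $\max\{1,G\}^{\delta_p/9}$, where $\delta_p=2^{-\lfloor(p-1)/2\rfloor}$. With three or more parameters, the worst-case rate therefore tends to zero as a power of the gain. The cause is that each rollout starts from a measured state. With exact drift labels, or with an optimized initial state, the slowdown at fixed $p$ is at most logarithmic.

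## 1 Introduction

The window of an online learner has to meet two conflicting demands. A neural ordinary differential equation (Neural ODE) is trained by comparing a rollout with measurements (Chen et al., 2018). The rollout must be short, because its sensitivities can grow exponentially with its length. Parameter convergence, on the other hand, needs data that excite all parameter directions, and such data take time to arrive.

Patil (2026) certifies the adjoint-window law, a gradient flow on the sliding trajectory loss, under short-window conditions. That analysis gives a rate that grows linearly with the gain when each window is exciting by itself. It leaves open the rate attainable when only a succession of windows is exciting.

This paper gives nearly matching bounds for that case. They depend on a feature of the trajectory residual that the certificate does not distinguish. Each rollout is *anchored* at the oldest measurement in the window, so data about to leave the window displace the entire rollout. They act as an instantaneous regressor, which at high gain can turn the parameter error while barely shortening it.

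**Contributions.** All results concern local convergence to an exact model, with a constant scalar gain and no leakage. First, we prove a rate for the adjoint-window law under time-averaged excitation, explicit in the gain, window, and dimension (Theorem 1). Second, we construct slowly excited streams that nearly attain it (Theorem 2). The remaining error in the gain exponent is exponentially small in $p$. Bounding $k$ time derivatives of the Jacobian changes the exponent $1/9$ to $1/(4k+9)$ but does not remove the slowdown. Third, we show that two residuals without an anchor lose at most a logarithm at fixed $p$ (Theorem 3). Thus the drift and trajectory residuals behave differently at high gain, although their gradients admit the same decomposition.

**Related work.** Persistent excitation characterizes uniform exponential stability of instantaneous gradient estimators (Anderson, 1977; Morgan and Narendra, 1977). Their deterioration at high gain is classical (Sondhi and Mitra, 1976; Barabanov et al., 2005). The closest result is due to Chitour et al. (2021). For $\dot\xi=-S(t)\xi$ with $S\succeq0$ and $aI\preceq\int_t^{t+\Delta}S\preceq bI$, they show that the worst rate in fixed dimension at least two has order $a/((1+b^2)\Delta)$. This is inversely proportional to a large gain. Their theorem ranges over arbitrary $S$ and does not say how slow a flow generated by a window can be.

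Exponentially weighted memory permits arbitrarily fast rates (Kreisselmeier, 1977). Concurrent learning instead retains an exciting data set (Chowdhary and Johnson, 2011; Parikh et al., 2019). We know of no earlier matching high-gain bounds for a window shorter than the excitation time.

Several ingredients are borrowed. Deducing a rate from a displacement bound, and slowing an estimator by gradually rotating its error, come from the gradient literature above. We also use determinant doubling (see Abbasi-Yadkori et al., 2011) and the parallel sum of matrices (Anderson and Duffin, 1969). Optimizing a rollout's initial state is standard in multiple shooting (Bock and Plitt, 1984). The new ingredients are the displacement bound for anchored windows and the construction that nearly attains it. Section 2 states the problem, Section 3 gives the results, and Section 4 discusses their scope.

## 2 Problem Formulation

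Following Patil (2026), take the plant $\ddot x=f(X)+g(X)u$ with measured state $X=(x,\dot x)\in\mathbb R^{2n}$, known $g$, and a model $\Phi(X,\theta)$ for $f$, where $\theta\in\mathbb R^p$. Let $B=[0\;\;I_n]^\top$ and $\tilde\theta=\theta^*-\hat\theta$.

**Assumption 1.** The state and input are bounded, and $\Phi$ and $g$ are twice continuously differentiable. Moreover $f=\Phi(\cdot,\theta^*)$ for some $\theta^*$ in the interior of the admissible parameter ball.

Fix a window length $T\in(0,1)$. At time $t$, the model is rolled out from $X(t-T)$ with the current estimate and the recorded input, giving $\hat X(\tau;t)$. With identity gain matrix and no leakage, the adjoint-window law inside the parameter ball is

$$
\dot{\hat\theta}=-\alpha\nabla_{\hat\theta}\,\frac12\int_{t-T}^t\|\hat X(\tau;t)-X(\tau)\|^2d\tau. \tag{1}
$$

Let $A(\tau)$ be the state Jacobian of the plant along its trajectory, and let $Y(\tau)=\partial_\theta\Phi(X(\tau),\theta^*)$. Define

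$$
\partial_\tau W=AW+BY,\qquad W(t-T;t)=0,\qquad H(t)=\int_{t-T}^tW^\top W\,d\tau.
$$

This is the trajectory operator of Patil (2026, Theorem 1), evaluated at $\theta^*$. Under Assumption 1, $\hat X-X=-W\tilde\theta+O(\|\tilde\theta\|^2)$ and $\partial_{\hat\theta}\hat X=W+O(\|\tilde\theta\|)$, uniformly in $t$. Up to a uniformly quadratic remainder, (1) is therefore

$$
\dot{\tilde\theta}=-\alpha H(t)\tilde\theta. \tag{2}
$$

We call the pair $(A,Y)$, defined for $t\ge-T$, a *stream*. Fix an integer $k\ge0$ and numbers $m\ge1$ and $\bar\upsilon,\varphi>0$.

**Assumption 2.** The stream satisfies $T\|A\|\le1$, $Y\in C^k$, and $\|Y^{(j)}\|\le\bar\upsilon T^{-j}$ for $0\le j\le k$. For every $t\ge0$,

$$
\frac1{mT}\int_t^{t+mT}H(s)\,ds\succeq\varphi\,\bar\upsilon^2T^3I_p. \tag{3}
$$

Matrix norms are spectral. For $k=0$, the norm bounds follow from the Jacobian bound of Patil (2026) and that paper's window regime $L_FT\le1$, where $L_F$ is the Lipschitz constant of the model vector field. Condition (3) is the time average of its window excitation condition.

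The rate of a stream is $\liminf_{t\to\infty}-t^{-1}\log\|U(t)\|$, where $U$ is the fundamental matrix of (2). The objective is to estimate the **worst-case rate** $R$, the infimum of this quantity over all streams, of any state dimension, that satisfy Assumption 2. Section 3 bounds $R$ from both sides.

## 3 Results: From Dissipation to Worst-Case Rates

The argument has three stages. We first bound how far the error can travel for a given decrease in its norm. We then construct data that nearly attain this bound. Finally, we remove the anchor.

Throughout, $c$, $C$, and the constants implicit in $\lesssim$ and $\asymp$ depend only on $k$, unless stated otherwise. Set

$$
G=\alpha\bar\upsilon^2T^4,\qquad \gamma=\frac1{4k+9},\qquad K=\min\{G,\,G^{3\gamma},\,pG^\gamma\},\qquad \lambda_*=\frac{\varphi}{T(G^{-1}+m^2K)}.
$$

In *normalized units*, time is divided by $T$, $Y$ by $\bar\upsilon$, and $H$ by $\bar\upsilon^2T^3$, while $A$ is multiplied by $T$. The window then has length one, and the parameter error, now written $\xi$, obeys

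$$
\dot\xi=-GH(t)\xi,\qquad \|A\|\le1,\qquad \|Y^{(j)}\|\le1,\qquad \int_t^{t+m}H\succeq m\varphi I_p. \tag{4}
$$

Write $M[v]=v^\top Mv$. The dissipation is $d(t)=GH(t)[\xi(t)]$, and $D(J)=\int_Jd$. Thus $\frac{d}{dt}\|\xi\|^2=-2d$.

### 3.1 Stage I: a guaranteed rate

An error that stays nearly fixed is eventually exposed by (3), so slow learning requires movement with little dissipation. The following proposition limits such movement. Let $\operatorname{osc}_J\xi$ be the diameter of $\xi(J)$.

**Proposition 1.** *Under the norm bounds in (4), every solution satisfies, for all $s\ge0$,*

$$
\big(\operatorname{osc}_{[s+1/4,\,s+1/2]}\xi\big)^2\lesssim K\,D([s,s+\tfrac12]).
$$

Combining it with (3) gives the guarantee.

**Theorem 1.** *Under Assumption 2, for every $p\ge1$ and $\alpha>0$, the solutions of (2) satisfy*

$$
\|\tilde\theta(t)\|\le2e^{-c\lambda_*(t-s)}\|\tilde\theta(s)\|,\qquad t\ge s\ge0.
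$$

*In particular, $R\ge c\lambda_*$. If Assumption 1 also holds, the nonlinear law (1) converges at rate at least $c\lambda_*/2$ from a neighborhood of $\theta^*$. That neighborhood may depend on the plant, stream, and gain.*

Both proofs are in Appendix B. The exponent comes from a balance on an interval of length $h$. The moving anchor permits a ratio of squared displacement to dissipation of order $h^{-1/2}$. Newly arriving data permit a ratio of order $Gh^{2k+4}$. These agree at $h=G^{-2\gamma}$, where both equal $G^\gamma$. Section 3.2 shows that this balance can be realized.

### 3.2 Stage II: slow streams

Define

$$
\delta_p=2^{-\lfloor(p-1)/2\rfloor},\qquad K_-=K\max\{1,G\}^{-\gamma\delta_p}\ \ge\ \min\{1,G\}.
$$

The examples use the double integrator, for which $A=T\left[\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right]$ in normalized units. Adding zero rows to $Y$ then leaves $H$ unchanged.

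A *burst* is a smooth function $w:\mathbb R\to\mathbb R^{3p\times p}$, supported in $[-2,1]$, with $\|w^{(j)}\|\le1/2$ for $1\le j\le k+1$. For $Y=w'$, the operator $H$ vanishes outside $[-2,2]$. Let $U_w$ be the transition matrix of $\dot\xi=-GH\xi$ across this interval.

**Proposition 2.** *Let $p\ge2$, $G>0$, and $0<\psi\le c\min\{1,G\}$. There are a burst $w$ and a unit vector $e_0$ such that*

$$
\psi\le\angle(e_0,U_we_0)\le7\psi,\qquad 1-\|U_we_0\|^2\lesssim\psi^2/K_-.
$$

The proof is in Appendix C. Its main difficulty is that data reach the anchor only after spending a whole window in the loss, where they would normally shorten the error. We keep them orthogonal to a reference error path until shortly before they leave. Each movement of that path uncovers the data that drive the next movement.

Alternating bursts with exciting pulses yields the main result.

**Theorem 2.** *There is $\varphi_0=\varphi_0(k)>0$ such that, for all $p\ge2$, $m\ge18$, $0<\varphi\le\varphi_0$, and $\alpha>0$,*

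$$
c\lambda_*\ \le\ R\ \le\ C\max\{1,G\}^{\gamma\delta_p}\lambda_*. \tag{5}
$$

*The upper bound is realized by a smooth, noise-free plant satisfying Assumption 1 and $L_FT\le1$, with an input chosen according to the gain. Its model is linear in the parameters, and (1) coincides exactly with (2) throughout the parameter ball.*

The power law does not require many unknown accelerations.

**Proposition 3.** *Theorem 2 remains true when $Y$ is restricted to have a single nonzero row, provided $C$ and $\varphi_0$ may also depend on $p$.*

Both proofs are in Appendix D. Section 3.3 identifies the anchor as the cause.

### 3.3 Stage III: removing the anchor

In normalized units, define

$$
\Psi(t)=\int_{t-1}^tY^\top Y\,d\tau,\qquad
H^{\mathrm{free}}(t)[v]=\min\Big\{\int_{t-1}^t\|z\|^2d\tau:\ z'=Az+BYv\Big\}.
$$

The first operator governs the linearized drift-window law with exact labels and constant gain. Its normalized gain is $G=\alpha\bar\upsilon^2T^2$. The second governs the linearized trajectory residual when the rollout's initial state is optimized.

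**Theorem 3.** *Let $\mathsf H$ be $\Psi$ or $H^{\mathrm{free}}$. Suppose $\|A\|\le1$, $\|Y\|\le1$, and $\int_t^{t+m}\mathsf H\succeq m\varphi I_p$ for all $t\ge0$, with $m\ge1$. Then the solutions of $\dot\xi=-G\mathsf H\xi$ satisfy*

$$
\|\xi(t)\|\le2\exp\Big(-\frac{c\,\varphi\,(t-s)}{G^{-1}+m^2p\log(2+G)}\Big)\|\xi(s)\|,\qquad t\ge s\ge0.
$$

*The streams constructed for Theorem 2 satisfy these hypotheses for both operators, with $\varphi$ replaced by $c\varphi$.*

The proof is in Appendix E. Section 4 compares the three results.

## 4 Consequences and Scope

**Gain regimes.** For bounded Jacobians ($k=0$), the rate $\lambda_*$ has four regimes.

| Normalized gain | Order of $T\lambda_*/\varphi$ |
|---|---|
| $G\le1/m$ | $G$ |
| $1/m\le G\le1$ | $m^{-2}G^{-1}$ |
| $1\le G\le p^{9/2}$ | $m^{-2}G^{-1/3}$ |
| $G\ge p^{9/2}$ | $m^{-2}p^{-1}G^{-1/9}$ |

The first two agree with the rate for arbitrary gradient flows. The last two improve on it by a power of the gain. The gap factor in (5) is at most two whenever $\log_2G\le1/(\gamma\delta_p)$. For $p\ge25$, which includes every network in Patil (2026), this covers all $G\le10^{11000}$.

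**Limit on improving the certificate.** Under window excitation, the rate in Patil (2026, Appendix I) grows linearly with $\alpha$. This growth cannot be extended to averaged excitation. Under the hypotheses of Theorem 2, (5) gives

$$
\sup_{\alpha>0}R\asymp\frac{\varphi}{mT},
$$

with this order attained at $G=1/m$. For fixed $p\ge3$, the rate then tends to zero at least as fast as $G^{-\gamma(1-\delta_p)}$. On the same streams, both laws in Theorem 3 retain a rate of order at least $1/\log G$.

**Limitations.** For fixed $p$, we locate the limiting exponent in $[\gamma(1-\delta_p),\gamma]$ but do not determine it exactly. For $p=2$, we do not prove that the rate tends to zero. The sharp dependence on $p$ uses a state dimension that grows with $p$. We do not prove that the logarithm in Theorem 3 is necessary. The results do not bound methods with adaptive matrix gains or stored segments, such as the NODE-CL method of Patil (2026).

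## 5 Conclusion

For an exact model and a constant gain, time-averaged excitation suffices for local exponential convergence of the adjoint-window law. When that excitation is spread over many windows and $p\ge3$, a high gain causes a worst-case power-law slowdown. We bounded its exponent to within an error exponentially small in $p$. At fixed $p$, optimizing the rollout's initial state reduces the slowdown to at most a logarithm.

### Reproducibility statement

Section 2 states the assumptions, and Appendices A–E contain all proofs. No result relies on simulation.

### AI use statement

An AI system developed the arguments and wrote the text. The proofs have not been machine-checked.

## Appendix A. Two Comparisons

This appendix removes $A$ from the estimates and records a centering inequality. All appendices use normalized units unless stated otherwise. For an antiderivative $w$ of $Y$, set

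$$
Q_t(v)=\int_{t-1}^t\|(w(\tau)-w(t-1))v\|^2d\tau.
$$

**Lemma 1.** *We have $\frac13Q_t(v)\le H(t)[v]\le12Q_t(v)$ and $\|H(t)\|\le4$.*

*Proof.* On $L^2[t-1,t]$, let $(\mathcal Vz)(\tau)=\int_{t-1}^\tau Az$. Cauchy–Schwarz gives $\|(\mathcal Vz)(\tau)\|^2\le(\tau-t+1)\|z\|_{L^2}^2$, so $\|\mathcal V\|\le2^{-1/2}$. Also

$$
(I-\mathcal V)Wv=B(w-w(t-1))v,
$$

and $B$ is an isometry. The comparison follows from $(1+2^{-1/2})^2<3$ and $(1-2^{-1/2})^{-2}<12$. Finally, $\|Y\|\le1$ gives $Q_t(v)\le\|v\|^2/3$. ∎

**Lemma 2.** *Let $q$ have mean zero on $[-1/2,0]$, and let $E\supset[-1/2,0]$ be an interval of length at most one. For every constant vector $q_0$,*

$$
\|q_0\|^2+\int_E\|q\|^2\le8\int_E\|q-q_0\|^2.
$$

*Proof.* Jensen's inequality on $[-1/2,0]$ gives $\|q_0\|^2\le2\int_E\|q-q_0\|^2$. Now use $\|q\|^2\le2\|q-q_0\|^2+2\|q_0\|^2$. ∎

## Appendix B. Proof of the Displacement Bound and the Guaranteed Rate

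This appendix proves Proposition 1 by a dyadic decomposition and then derives Theorem 1.

*Proof of Proposition 1.* Translate time so that $s=0$. If $G\le1$, then $K=G$, and the claim follows from $\|\dot\xi\|^2\le4Gd$. Assume $G>1$ and put $h=G^{-2\gamma}$.

Choose $w$ with mean zero on $[-1/2,0]$, and let $P(t)=\int_{-1/2}^tw^\top w$. For a dyadic interval $J=[b-\ell,b]\subset[1/4,1/2]$, define

$$
J^+=[b-2\ell,b],\qquad \mu=\frac1{G\ell^{3/2}},\qquad L=\ell^{2k+3},
$$

$$
P_-=P(b-2\ell)+\mu I_p,\qquad P_+=P(b)+\mu I_p.
$$

Then $J^+\subset[0,1/2]$ and $L/\mu=(\ell/h)^{2k+9/2}$.

On $[b-3\ell,b]$, the function $wv$ is within $C\ell^{k+1}\|v\|$ of a polynomial of degree at most $k$. Equivalence of norms on such polynomials, applied componentwise after rescaling, gives

$$
\int_{b-2\ell}^b\|wv\|^2\lesssim\int_{b-3\ell}^{b-2\ell}\|wv\|^2+L\|v\|^2.
$$

Hence, for some $C_0=C_0(k)\ge1$,

$$
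P_+\preceq C_0(P_-+LI_p). \tag{6}
$$

Call $J$ *regular* if $P_+\preceq(4+16C_0)P_-$. By (6), every interval with $\ell\le h$ is regular.

**Step 1: displacement on a regular interval.** Write $D=D(J^+)$, and choose $a\in[b-2\ell,b-\ell]$ with $d(a)\le D/\ell$. For $t\in[a,b]$, let

$$
Q_t^-(v)=\int_{t-1}^a\|(w(\tau)-w(t-1))v\|^2d\tau.
$$

Lemma 2, with $E=[t-1,a]$, gives $\|w(t-1)v\|^2+P(b-2\ell)[v]\le8Q_t^-(v)$. Regularity therefore implies

$$
Q_t(v)\le Q_t^-(v)+2P(b)[v]+\|w(t-1)v\|^2\lesssim Q_t^-(v)+\mu\|v\|^2. \tag{7}
$$

To compare the anchors at times $t$ and $a$, use

$$
Q_t^-(v)\le2Q_a(v)+2\|(w(t-1)-w(a-1))v\|^2.
$$

The integral of the last squared norm over $t\in[a,b]$ is at most $Q_a(v)$. Taking $v=\xi(a)$ and using Lemma 1,

$$
G\int_a^bQ_t^-(\xi(a))\,dt\lesssim d(a)\le D/\ell.
$$

Also $GQ_t^-(\xi(t))\le3d(t)$. Set $z(t)=\xi(t)-\xi(a)$ and $Z=\max_{[a,b]}\|z\|$. These two estimates and (7) give

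$$
G\int_a^bH(t)[z(t)]\,dt\lesssim D/\ell+G\mu\ell Z^2=D/\ell+\ell^{-1/2}Z^2.
$$

Since $\frac12\frac{d}{dt}\|z\|^2=-Gz^\top H\xi\le\sqrt{d\cdot GH[z]}$, Cauchy–Schwarz yields $Z^2\lesssim D\ell^{-1/2}+\sqrt D\,\ell^{-1/4}Z$. Thus

$$
(\operatorname{osc}_J\xi)^2\lesssim\ell^{-1/2}D(J^+). \tag{8}
$$

**Step 2: counting irregular intervals.** Fix $\ell$, and define

$$
\Pi(t)=\big((P(t)+\mu I_p)^{-1}+L^{-1}I_p\big)^{-1}.
$$

Completing the square gives

$$
\Pi(t)[v]=\min_{v'}\big\{(P(t)+\mu I_p)[v-v']+L\|v'\|^2\big\}. \tag{9}
$$

In particular, $\Pi$ is nondecreasing. Let $\Pi_-$ and $\Pi_+$ be its values at the endpoints of $J^+$. We claim that $J$ is regular whenever $\det\Pi_+\le2\det\Pi_-$.

Indeed, the eigenvalues of $\Pi_-^{-1}\Pi_+$ are at least one, so the determinant bound implies $\Pi_+\preceq2\Pi_-\preceq2P_-$. Normalize $P_-[v]=1$. By (9), there is $v'$ with $P_+[v-v']\le2$ and $L\|v'\|^2\le2$. Then

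$$
P_-[v']\le2P_-[v]+2P_+[v-v']\le6.
$$

Now (6) gives $P_+[v']\le8C_0$, so $P_+[v]\le4+16C_0$. This proves the claim.

The eigenvalues of $\Pi$ lie in $[(\mu^{-1}+L^{-1})^{-1},L]$. Its log determinant therefore increases by at most $p\log(1+L/\mu)$. The intervals $J^+$ at one scale overlap at most twice, apart from endpoints. Hence there are at most $2p\log_2(1+L/\mu)$ irregular intervals of length $\ell$.

**Step 3: summation.** If $[1/4,1/2]$ is regular, (8) finishes the proof because $K\ge1$. Otherwise, bisect irregular intervals until all pieces are regular. Every final piece has an irregular parent, so its length exceeds $h/2$. The number $N_\ell$ of pieces of length $\ell$ satisfies

$$
N_\ell\lesssim\min\{p\log(4\ell/h),\,1/\ell\}.
$$

Apply (8), and then Cauchy–Schwarz within each scale. Summing over dyadic $\ell>h/2$,

$$
\operatorname{osc}_{[1/4,1/2]}\xi
\lesssim\sqrt{D([0,\tfrac12])}\sum_{\ell>h/2}N_\ell^{1/2}\ell^{-1/4}
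\lesssim\sqrt{D([0,\tfrac12])\min\{ph^{-1/2},h^{-3/2}\}}.
$$

The minimum equals $K$. ∎

*Proof of Theorem 1.* Let $s'=s+1/4$ and $D=D([s,s+m+1])$. Cover $[s',s'+m]$ by $\lceil4m\rceil$ consecutive intervals of length $1/4$. Proposition 1 and Cauchy–Schwarz give $\|\xi(t)-\xi(s')\|^2\lesssim mKD$ there. Excitation and $\|H\|\le4$ now imply

$$
m\varphi\|\xi(s')\|^2\le\int_{s'}^{s'+m}H(t)[\xi(s')]\,dt\lesssim(G^{-1}+m^2K)D.
$$

Since $\|\xi\|$ is nonincreasing,

$$
\|\xi(s+m+1)\|^2\le M\big(\|\xi(s)\|^2-\|\xi(s+m+1)\|^2\big),\qquad M=\frac{C(G^{-1}+m^2K)}{m\varphi}.
$$

We may take $M\ge1$, because $\varphi\le4$ and $G^{-1}+m^2K\gtrsim m$. Each interval of length $m+1$ then multiplies $\|\xi\|$ by at most $(1+1/M)^{-1/2}\le e^{-1/(4M)}$. Iteration proves the linear bound, with prefactor $e^{1/4}<2$.

For the nonlinear law, return to physical time and write $\lambda=c\lambda_*$. In a sufficiently small ball, the quadratic remainder is at most $\lambda\|\tilde\theta\|/4$. Variation of constants and Gronwall's inequality give $\|\tilde\theta(t)\|\le2e^{-\lambda t/2}\|\tilde\theta(0)\|$ while the solution stays in that ball. An initial error smaller than half its radius never leaves it. ∎

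## Appendix C. Construction of the Bursts

This appendix proves Proposition 2. The following lemma allows us to design a reference path without solving the error equation.

**Lemma 3.** *Let $y$ be a $C^1$ path of unit vectors on $[a,b]$, and let $\dot\xi=-GH\xi$ with $\xi(a)=y(a)$. Suppose $\beta\ge0$ and $\langle\dot y(t),z\rangle^2\le\beta(t)GH(t)[z]$ for all $t,z$. Put $\mathcal A=\int_a^b(GH[y]+\beta)\,dt$. Then*

$$
\|\xi(b)-y(b)\|^2\le2\mathcal A,\qquad 1-\|\xi(b)\|^2\le12\mathcal A.
$$

*Proof.* For $z=\xi-y$ and $E=GH[z]$,

$$
\frac{d}{dt}\|z\|^2\le-2E+2\sqrt E\big(\sqrt{GH[y]}+\sqrt\beta\big)\le-E+2(GH[y]+\beta).
$$

Thus $\|z(b)\|^2+\int E\le2\mathcal A$. Moreover,

$$
1-\|\xi(b)\|^2=2\int GH[\xi]\le4\int E+4\int GH[y]\le12\mathcal A.\qquad ∎
$$

Fix a nonzero smooth function $b_0$, supported in $[0,1/4]$, whose derivatives through order $k+1$ are bounded by $1/2$. For a constant matrix $E$ and the double integrator,

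$$
w(\tau)=b_0(\tau)E\quad\Longrightarrow\quad H(t)=\varrho(t)E^\top E,\qquad 0\le\varrho\le4,\qquad \int\varrho\asymp1. \tag{10}
$$

The bounds on $\varrho$ follow from Lemma 1 and are uniform in $T$.

*Proof of Proposition 2.* Let $C_*$ be a large constant, chosen at the end.

**The case $K_-\le C_*$.** Take orthonormal vectors $e_0,e_1$, and put $\omega=e_0\sin\vartheta+e_1\cos\vartheta$ with $0<\vartheta\le\pi/4$. Use the single row $w=b_0\omega^\top$. By (10),

$$
U_w=I-\kappa\omega\omega^\top,\qquad \kappa=1-e^{-G\int\varrho}\asymp\min\{1,G\}.
$$

The tangent of the turning angle is $\kappa\sin\vartheta\cos\vartheta/(1-\kappa\sin^2\vartheta)\asymp\kappa\vartheta$. We can therefore make the angle equal to $\psi$ with $\vartheta\asymp\psi/\kappa$. The decrease in squared norm is at most

$$
2\kappa\vartheta^2\lesssim\psi^2/\min\{1,G\}\le C_*\psi^2/K_-.
$$

**The case $K_->C_*$.** Here $G>C_*$. Set

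$$
h=G^{-2\gamma},\qquad \Lambda=G^\gamma=h^{-1/2}=Gh^{2k+4},\qquad N=\min\{p-1,\lfloor1/(32h)\rfloor\}.
$$

For large $C_*$, we have $h\le1/32$ and $N\ge1$. We work in $\mathbb R^{N+1}$ and extend the burst by zero on its orthogonal complement in $\mathbb R^p$.

**Step 1: the reference path.** Choose a basis $e_0,v_1,\dots,v_N$ in which $e_0$ is a unit vector orthogonal to all $v_i$, with $\|v_i\|^2=2$ and $\langle v_i,v_j\rangle=1$ for $i\ne j$. This Gram matrix is positive definite, so such a basis exists. The coordinates $z_0,\dots,z_N$ of a vector $z$ satisfy $\sum z_i^2\le\|z\|^2$.

For $1\le j\le N$, define

$$
s_j=\Lambda^{-2^{-j}},\qquad S=\sum_{j=1}^Ns_j,\qquad \epsilon=\frac{4\psi}{S},\qquad \sigma_j=\epsilon s_j.
$$

Put $\sigma_0=1$ and $r_j=\sigma_j/\sigma_{j-1}$. Then $s_1^2=1/\Lambda$ and $r_1\le1$, while $r_j=1/s_j\le\Lambda^{1/2}$ for $j\ge2$.

Let $\chi$ be a fixed smooth nondecreasing function, zero on $(-\infty,0]$ and one on $[1,\infty)$. Set $t_j=4jh$, $\chi_j(t)=\chi((t-t_j)/h)$, and $\chi_0\equiv1$. The reference path is

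$$
\bar y(t)=e_0+\sum_{j=1}^N\sigma_j\chi_j(t)v_j,\qquad y=\bar y/\|\bar y\|.
$$

It moves only on the intervals $[t_j,t_j+h]\subset[0,1/4]$, and $\|\bar y\|\ge1$.

**Step 2: the data.** Let $\nu(a)=a^{k+1}\chi(2a/h)\chi(2-4a)$. This function is supported in $[0,1/2]$ and equals $a^{k+1}$ on $[h/2,1/4]$. Its derivatives through order $k+1$ are bounded independently of $h$.

Let $b_j$ be a translate of a fixed smooth cutoff scaled by $h$, equal to one on $[t_j,t_j+h]$ and supported in $[t_j-h,t_j+2h]$. Set

$$
\rho_1^2=s_1^2h^{2k+3}=\frac1{Gh},\qquad \rho_j^2=h^{2k+3}\quad(j\ge2).
$$

For each $j$, give $w(\tau)$ three rows, whose values on a vector $z$ are

$$
\nu(t_j-h-1-\tau)\,z_j, \tag{11}
$$

$$
\nu(\tau-t_j-h)\,(z_j-\sigma_jz_0), \tag{12}
$$

$$
\rho_jb_j(\tau+1)\big(z_j-r_j\chi_j(\tau+1)z_{j-1}\big). \tag{13}
$$

Row (11) holds coordinate $j$ before it moves, and row (12) holds it afterward. Row (13) moves it while passing through the anchor.

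All rows are supported in $[-2,1]$ and vanish on $[-1/2,0]$. The derivatives of the blocks (11) and (12), through order $k+1$, have norm $O(1)$ because $\sum z_i^2\le\|z\|^2$ and $\sum_{j\ge1}\sigma_j^2\le16\psi^2\le1$. The rows (13) have disjoint supports. Their derivatives through the same order have norm

$$
O\big(\rho_j(1+r_j)h^{-k-1}\big)=O(h^{1/2}\Lambda^{1/2})=O(1).
$$

Multiplying $w$ by a small constant therefore makes it a burst. We absorb this factor into the implicit constants.

**Step 3: the residual of the reference path.** We use

$$
Q_t(y(t))\le2\int_{t-1}^t\|w(\tau)\bar y(t)\|^2d\tau+2\|w(t-1)\bar y(t)\|^2.
$$

Row (11) is nonzero in the window only when $t<t_j$, and then it annihilates $\bar y(t)$. Row (12) is nonzero there only when $t>t_j+h$, and then it also annihilates $\bar y(t)$. Row (13) gives

$$
\rho_j\sigma_jb_j(\tau+1)\big(\chi_j(t)-\chi_j(\tau+1)\chi_{j-1}(t)\big).
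$$

This vanishes at the anchor $\tau=t-1$, since $\chi_j(1-\chi_{j-1})=0$. Its support in $\tau$ has length at most $3h$.

For $j\ge2$, it contributes only when $t_{j-1}\le t\le t_j+2h$, an interval of length $6h$. Its contribution to $G\int Q_t(y)\,dt$ is thus at most

$$
CG\rho_j^2\sigma_j^2h^2\le C\epsilon^2\Lambda h=C\epsilon^2/\Lambda.
$$

For $j=1$, it contributes for a time at most two, giving $CG\rho_1^2\sigma_1^2h=C\epsilon^2/\Lambda$. By Lemma 1,

$$
\int GH[y]\,dt\lesssim N\epsilon^2/\Lambda. \tag{14}
$$

**Step 4: control of the reference velocity.** Fix $t\in[t_j,t_j+h]$ and a vector $z$. Put $z'=z-z_0\bar y(t)$, so $z'_0=0$. Since $w$ vanishes on $[-1/2,0]$, Lemma 2 gives

$$
\|w(t-1)z\|^2+\int_{t-1}^t\|w(\tau)z\|^2d\tau\le8Q_t(z). \tag{15}
$$

For $i>j$, row (11) with index $i$ is $\nu$ times $z_i'$. For $1\le i<j$, the same holds for row (12). In either case, the argument of $\nu$ covers $[|i-j|h,2|i-j|h]\subset[h/2,1/4]$ as $\tau$ crosses the window. At the anchor, row (13) with index $j$ equals $\rho_j(z_j'-r_j\chi_j(t)z_{j-1}')$. Consequently,

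$$
\sum_{i\ne j}(|i-j|h)^{2k+3}(z_i')^2+\rho_j^2\big(z_j'-r_j\chi_j(t)z_{j-1}'\big)^2\lesssim Q_t(z). \tag{16}
$$

The series $\sum_{l\ge1}l^{-2k-3}$ converges, so Cauchy–Schwarz gives

$$
\Big(\sum_{i\ne j}|z_i'|\Big)^2\lesssim h^{-2k-3}Q_t(z).
$$

The second term of (16) then bounds $z_j'$. Use $r_j=1/s_j$ for $j\ge2$, and use $z_0'=0$ and $\rho_1^2=s_1^2h^{2k+3}$ for $j=1$. Since $\|z'\|\le\sqrt2\sum|z_i'|$, both cases yield

$$
\|z'\|^2\lesssim s_j^{-2}h^{-2k-3}Q_t(z).
$$

Now $\dot y\perp\bar y$ and $\|\dot y\|\le\|\dot{\bar y}\|\lesssim\epsilon s_j/h$. Therefore

$$
\langle\dot y,z\rangle^2=\langle\dot y,z'\rangle^2\lesssim\epsilon^2h^{-2k-5}Q_t(z)\lesssim\frac{\epsilon^2}{h\Lambda}\,GH(t)[z].
$$

Lemma 3 applies on $[-2,2]$, with $\beta=C\epsilon^2/(h\Lambda)$ during the movements and $\beta=0$ otherwise. Together with (14), this gives

$$
\mathcal A\lesssim\frac{N\epsilon^2}{\Lambda}=\frac{16\psi^2N}{\Lambda S^2}.
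$$

**Step 5: total displacement.** Keeping only the terms of $S$ with $j>\lfloor N/2\rfloor$ gives

$$
\frac{\Lambda S^2}{N}\ge\frac N4\Lambda^{1-2^{-\lfloor N/2\rfloor}}\gtrsim K_-.
$$

To check the last inequality when $N=p-1$, use $N\ge p/2$ and $K\le p\Lambda$. Otherwise $N\ge\Lambda^2/64$, so $\Lambda^{2^{-\lfloor N/2\rfloor}}$ is bounded by an absolute constant, and $K\le\Lambda^3$. Thus $\mathcal A\lesssim\psi^2/K_-$, with a constant independent of $C_*$.

Finally,

$$
\Big\|\sum_{j=1}^N\sigma_jv_j\Big\|^2=16\psi^2+\sum_{j=1}^N\sigma_j^2\in[16\psi^2,32\psi^2].
$$

For small $\psi$, the angle between $e_0$ and $y(2)$ therefore lies in $[3\psi,6\psi]$. Choose $C_*$ so large that $\sqrt{2\mathcal A}\le\psi/2$. By Lemma 3, $U_we_0$ makes an angle at most $\psi$ with $y(2)$, and $1-\|U_we_0\|^2\lesssim\psi^2/K_-$. ∎

## Appendix D. Exciting Streams and Their Realization

This appendix assembles the bursts and constructs a plant that generates them.

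*Proof of Theorem 2.* The lower bound is Theorem 1. We prove the upper bound.

**Small gains.** If $Gm<1$, then $T\lambda_*\asymp G\varphi$. Take

$$
w(\tau)=C\sqrt\varphi\sum_{i\ge0}b_0(\tau-6i)I_p.
$$

By (10), this stream satisfies Assumption 2 when $C$ is large and $\varphi_0$ is small. It also has $\|H\|\lesssim\varphi$, so its normalized rate is $O(G\varphi)$.

**Other gains.** If $Gm\ge1$, then $T\lambda_*\asymp\varphi/(m^2K)$. Put $\psi=C_2\sqrt\varphi/m$, with $C_2$ chosen below. Taking $\varphi_0$ small after choosing $C_2$ ensures that Proposition 2 applies and that $7m\psi\le\pi/2$.

Let $w_*$ and $e_0$ be the resulting burst and vector. Write $U_{w_*}e_0=qOe_0$, where $q\in(0,1]$ and $O$ is a plane rotation by an angle $\psi'\in[\psi,7\psi]$. Define $Y=w'$ by

$$
w(\tau)=\sum_{i\ge0}\big[b_0(\tau-6i)(I_p-e_0e_0^\top)+w_*(\tau-6i-4)\big]O^{-i},
$$

padding with zero rows as needed. No window contains nonzero values from two different pieces.

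Let $e_i=O^ie_0$. The $i$th pulse annihilates $e_i$, and the following burst sends $e_i$ to $qe_{i+1}$. The solution starting at $e_0$ therefore satisfies $\xi(6i)=q^ie_i$. Since $K_-\ge\min\{1,G\}$, a small $\varphi_0$ also ensures $q^2\ge1/2$. The normalized rate is at most

$$
-\tfrac16\log q\lesssim1-q^2\lesssim\frac{\psi^2}{K_-}=\frac{C_2^2\varphi}{m^2K_-}.
$$

This is the upper bound in (5).

It remains to verify excitation. Every interval of length $m\ge18$ contains $M=\lfloor m/6\rfloor-1\ge\max\{2,m/18\}$ consecutive complete cycles. By (10), their pulses contribute at least

$$
c\sum_i(I_p-e_ie_i^\top)
$$

to $\int H$. On the plane of rotation, the sum has trace $M$ and determinant

$$
\sum_{i<j}\sin^2((j-i)\psi')\gtrsim M^4\psi^2.
$$

On the orthogonal complement, it equals $MI$. Its smallest eigenvalue is therefore $\gtrsim M^3\psi^2\gtrsim C_2^2m\varphi$. Choosing $C_2$ large proves (3).

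**The plant.** Return to physical units. Let $x=(Z,\zeta)\in\mathbb R^{3p\times p}\times\mathbb R^{3p}$, and take

$$
\ddot Z=u,\qquad \ddot\zeta=\bar\upsilon\,\Sigma(\dot Z/M_0)\,\theta,\qquad \theta^*=0.
$$

Here $\Sigma$ is a smooth compactly supported matrix function with $\|\Sigma\|\le1$ and $\Sigma(V)=V$ for $\|V\|\le1/2$. On the parameter ball, the vector field has state Lipschitz constant $1+O(1/M_0)$. Since $T<1$, a large $M_0$ gives $L_FT\le1$.

Choose the input so that $Z(t)=M_0Tw(t/T)$, and let $\zeta\equiv0$. The state and input are bounded, because $w$ consists of translated and rotated copies of fixed smooth, compactly supported functions. The state Jacobian is that of the double integrator, and the nonzero rows of $Y(t)$ are $\bar\upsilon w'(t/T)$. This is the required stream.

Every rollout reproduces $Z$ exactly, and its $\zeta$ component is linear in $\hat\theta$. Hence (1) equals (2). The norm of $\hat\theta=-\tilde\theta$ is nonincreasing, so the estimate never leaves the parameter ball. ∎

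*Proof of Proposition 3.* In (11) and (12), replace $\nu(a)$ by $h^{k+1}b_0(a/h)$. The supports of all rows (11)–(13) then have disjoint interiors. Add them into a single row, which leaves $\|w(\tau)z\|$ unchanged for every $\tau$ and $z$.

The derivative bounds, (14), and (15) still hold. During movement $j$, the window contains the entire support of each holding row used in (16). Thus (16) holds with weights $h^{2k+3}$, and the subsequent Cauchy–Schwarz step loses at most a factor $N\le p$. The rest of Appendix C is unchanged, with constants depending on $p$.

Next, replace each pulse $b_0E$, where $E$ is an orthogonal projector, by one row $\sum_l\tilde b_l\omega_l^\top$. Here the $\omega_l$ form an orthonormal basis of the range of $E$. The $\tilde b_l$ are disjoint translates of a small nonzero bump, all supported in $[0,1/4]$. The new pulse annihilates $\ker E$. Windows containing its whole support give $\int H\succeq c_pE$ by Lemma 1. The assembly and realization above now apply, with $Z\in\mathbb R^{1\times p}$ and scalar $\zeta$. ∎

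## Appendix E. Proof of the Logarithmic Bound

This appendix proves Theorem 3. We first show that, for $t\in[0,1/2]$, either operator satisfies

$$
\mathsf H(t)\asymp\int_{t-1}^tM(\tau)\,d\tau \tag{17}
$$

as a quadratic form, for some $M\succeq0$ with $\|M\|\lesssim1$. For $\Psi$, take $M=Y^\top Y$.

For $H^{\mathrm{free}}$, let $V$ solve $V'=AV$ with $V(0)=I$. Then $\|V^{\pm1}\|<3$ on $[-1,1/2]$. Let $\hat w'=V^{-1}BY$, with $\hat w$ of mean zero on $[-1/2,0]$. The solutions of $z'=Az+BYv$ are exactly $z=V(\hat wv-q_0)$, where $q_0$ is constant. Lemma 2 proves (17) with $M=\hat w^\top\hat w$.

Put $M_-(t)=\int_{t-1}^0M$ and $M_+(t)=\int_0^tM$. The function

$$
\log\det(M_+(t)+G^{-1}I_p)-\log\det(M_-(t)+G^{-1}I_p)
$$

is a sum of two continuous nondecreasing functions. Its total increase on $[0,1/2]$ is $O(p\log(2+G))$. Divide $[0,1/2]$ into $O(p\log(2+G))$ intervals on which it increases by at most $\log2$.

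On one such interval $J=[a,b]$, each matrix $M_\pm+G^{-1}I_p$ changes by a factor at most two. With $M_J=M_-(b)+M_+(a)$, we obtain

$$
M_J\lesssim\mathsf H(t)\lesssim M_J+G^{-1}I_p,\qquad t\in J.
$$

Define $d$ and $D$ using $\mathsf H$. Let $a'$ minimize $d$ on $J$, and put $z=\xi-\xi(a')$. Then

$$
G\mathsf H(t)[z]\lesssim GM_J[z]+\|z\|^2\lesssim d(t)+d(a')+\|z\|^2\lesssim d(t)+\|z\|^2.
$$

It follows that $\big|\frac{d}{dt}\|z\|^2\big|\lesssim d+\sqrt d\,\|z\|$. Integrating from $a'$ in both directions gives $(\operatorname{osc}_J\xi)^2\lesssim D(J)$. Cauchy–Schwarz over the partition yields

$$
(\operatorname{osc}_{[0,1/2]}\xi)^2\lesssim p\log(2+G)\,D([0,\tfrac12]).
$$

The estimate is invariant under time translation, and $\|\mathsf H\|\le4$. The proof of Theorem 1 therefore applies with $K$ replaced by $p\log(2+G)$.

Finally, for the double integrator, a pulse $w=b_0E$ contributes at least $cE^\top E$ to the time integral of either operator. For $\Psi$, this follows from $\int(b_0')^2>0$. For $H^{\mathrm{free}}$, the velocity component alone gives

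$$
H^{\mathrm{free}}(t)[v]\ge\|Ev\|^2\min_{a\in\mathbb R}\int_{t-1}^t(b_0-a)^2\,d\tau,
$$

and the minimum has a positive time integral because $b_0$ is nonconstant. The excitation arguments of Appendix D use only the pulses. They therefore apply to both operators, with a constant loss in $\varphi$. ∎
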